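# A SHARP ACCURACY LIMIT FOR GENERATING THE GENERALIZED CHEBYSHEV POLYNOMIALS OVER TWO INTERVALS BY ALGEBRAIC SCHEMES OF BOUNDED SIZE

Claude

*Autonomous unpublished manuscript*

## Abstract

Saad's Generalized Chebyshev Iteration rests on the polynomials orthogonal for the sum $w$ of the Chebyshev weights of two disjoint intervals. His algorithm spends $O(n)$ operations and storage locations on the recurrence coefficients $\alpha_n,\beta_n$. We prove that, for every pair of intervals, the $\beta_n$ satisfy no algebraic recurrence of fixed order, even with coefficients polynomial in $n$. If the lengths differ, the $\alpha_n$ and $\beta_n$ satisfy no joint recurrence of this kind. We also determine the best approximation by programs that have finitely many real registers and perform a bounded number of exact algebraic operations and tests per step. Let $g_*$ be the maximum of the Green function in the gap and let $\rho=e^{-2g_*}$. For each $K$ some such program has error $O(\rho^nn^{-K})$, but no single program achieves this for all $K$. The lower bound extends to the weight $x^2w$ used in the iteration itself.

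## 1. Introduction

The subject of this paper is the cost of the scalar coefficients in polynomial iteration for symmetric indefinite systems. On one interval, the classical Chebyshev iteration obtains each coefficient from the previous one in a few operations. For two intervals, Saad [11] introduced the generalized Chebyshev polynomials, which are orthogonal for the sum of the two Chebyshev weights. He computes their recurrence coefficients $\alpha_n,\beta_n$ by updating two Chebyshev expansions of length $n+1$. In Section 6.2 of [11] he reports that the coefficients appear to converge cyclically, and suggests that they might eventually be taken from earlier ones.

Part of this question has been answered. Widom's theory [13] shows that the coefficients are asymptotically almost periodic, so that cyclic convergence is exceptional. Ballew and Trogdon [2,3] compute the first $n$ coefficients to a fixed precision in $O(n)$ operations, using a Riemann–Hilbert problem whose correction terms decay exponentially.

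For many other weights an exact update of bounded size exists. Laguerre's method gives nonlinear recurrences of fixed order when the Stieltjes function satisfies a Riccati equation with rational coefficients [9], and these are often discrete Painlevé equations [12]. Every algebraic function of degree at most three satisfies a Riccati equation. The Stieltjes function of Saad's weight has degree four. It is therefore natural to ask whether some recurrence, of whatever order and degree, exists in this case too. We know of no earlier result that excludes one.

We show that none exists. Moreover, the conclusion survives any perturbation of the coefficients that is $O(\rho^nn^{-K})$ for every $K$, where $\rho<1$ is an explicit constant. Since each individual $K$ can be reached by a scheme of bounded size, $\rho$ is exactly the best geometric rate for such schemes. These statements concern exact real arithmetic. They do not conflict with computation to a fixed precision, and they do not apply when the storage is allowed to grow.

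The proof has two parts. The first computes the leading exponentially small term of the coefficients by the Riemann–Hilbert method [8,5,2], with a model solution of Akhiezer's type [1]. The second shows that the saddle point expansions of these terms are algebraically independent. It uses the principle that the Stokes phenomenon preserves algebraic relations, which comes from the work of Écalle [6] and Ramis [10]. Asymptotic expansions were used to exclude linear recurrences in [7]. The new point here is that the mismatch between the two Chebyshev weights turns one solution of an algebraic relation into an infinite-dimensional family of solutions.

Section 2 defines the schemes considered. Sections 3 and 4 contain the two parts of the proof. Section 5 derives the main theorems, and Section 6 extends the lower bound to the Generalized Chebyshev Iteration.

## 2. Recurrence coefficients and bounded schemes

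Let $a<b<c<d$, $I_1=[a,b]$, $I_2=[c,d]$ and $E=I_1\cup I_2$. Set

$$R_1(z)=(z-a)(z-b),\qquad R_2(z)=(z-c)(z-d),\qquad w=\frac1{2\pi}|R_j|^{-1/2}\ \text{ on } I_j .$$

Up to a constant factor this is the weight of [11]. Its orthonormal polynomials satisfy

$$\beta_{n+1}p_{n+1}=(x-\alpha_n)p_n-\beta_np_{n-1}.$$

If $P_n=z^n+\ell_nz^{n-1}+\cdots$ are the monic polynomials and $h_n=\int P_n^2w$, then

$$\alpha_n=\ell_n-\ell_{n+1},\qquad \beta_n^2=h_n/h_{n-1}. \tag{2.1}$$

Let $g$ be the Green function of the complement of $E$ with pole at infinity. In the gap, $g'(x)=(z_*-x)/\sqrt{R_1R_2}$, where $z_*\in(b,c)$ is determined by

$$\int_b^c\frac{z_*-x}{\sqrt{R_1R_2}}\,dx=0. \tag{2.2}$$

We put $g_*=g(z_*)$ and $\rho=e^{-2g_*}$. A sequence is called *negligible* if it is $O(\rho^nn^{-K})$ for every $K$.

**Definition:** A *bounded scheme* consists of an initial state in $\mathbb R^m$, an update $s_{n+1}=\Phi(s_n)$ and an output $\Psi(s_n)$, where $\Phi$ and $\Psi$ are semialgebraic maps on $\mathbb R^m$, not necessarily continuous.

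This covers every program with finitely many registers that performs, at each step, a bounded number of arithmetic operations, root extractions and comparisons. One register may hold $n$. The program, its real constants and its initial state may depend on $a,b,c,d$ in any way.

**Lemma 2.1:** If $o_n$ is a scalar output of a bounded scheme, there is a nonzero polynomial $F$ with $F(o_n,\dots,o_{n+m})=0$ for all $n$.

**Proof:** These vectors lie in the image of $\mathbb R^m$ under a semialgebraic map into $\mathbb R^{m+1}$. Such an image has dimension at most $m$, and so has its Zariski closure [4, Section 2.8]. Q.E.D.

## 3. The exponentially small term of the coefficients

### 3.1. Basic definitions and notation

Let $y_j=\sqrt{R_j}$ be analytic off $I_j$, with $y_j\sim z$ at infinity.

We use the standard uniformization [1] by an even elliptic function $z(u)$ of order two, with periods $1$ and $i\tau$, $\tau>0$. It takes the values $b,c,d,a$ at $0,\frac12,\frac{1+i\tau}2,\frac{i\tau}2$. It maps the strip $0<\operatorname{Re}u<\frac12$, modulo $i\tau$, conformally onto $\widehat{\mathbb C}\setminus E$. Infinity corresponds to a point $\omega+i\tau/2$ with $0<\omega<\frac12$. The two sides of $I_1$ are exchanged by $u\mapsto-u$, and those of $I_2$ by $u\mapsto1-u$.

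The $y_j$ extend to meromorphic functions of $u\in\mathbb C$. The function $y_1$ is odd about $0$ and even about $\frac12$, and the opposite holds for $y_2$. Hence $y_j(u+1)=-y_j(u)$.

Let $\theta(u)=\vartheta_4(\pi u)$ and $H(u)=\vartheta_1(\pi u)$ be the Jacobi theta functions of nome $e^{-\pi\tau}$. The function $\theta$ is even, has period 1, is positive on $\mathbb R$, and has simple zeros exactly at the points congruent to $i\tau/2$. Both functions are multiplied by $-e^{\pi\tau-2\pi iu}$ when $u$ increases by $i\tau$, and

$$H(u+1)=-H(u),\qquad H(u\pm i\tau/2)=\pm ie^{\pi\tau/4\mp\pi iu}\theta(u). \tag{3.1}$$

Set $B(u)=\theta(u-\omega)/\theta(u+\omega)$. Then

$$B(u+1)=B(u),\qquad B(-u)=1/B(u),\qquad B(u+i\tau)=e^{4\pi i\omega}B(u).$$

Since $|B|=1$ on the boundary of the strip, $|B|=e^{-g}$ inside it. The elliptic function $B'/B$ has order two. Its zeros are therefore simple and congruent to $\pm u_*$, where $0<u_*<\frac12$ and $z(u_*)=z_*$.

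Finally we need a Szegő function $D$. Let $\log|D|$ be the $i\tau$-periodic harmonic function in the strip with boundary values $\frac12\log|y_2|$ on the left and $\frac12\log|y_1|$ on the right. Take $D>0$ on $[0,\frac12]$. Then $D(u+i\tau)=e^{2\pi i\delta}D(u)$ for a real $\delta$. As $y_2<0$ on $I_1$ and $y_1>0$ on $I_2$, reflection gives

$$D(u)D(-u)=-y_2(u),\qquad D(u)D(1-u)=y_1(u). \tag{3.2}$$

These relations continue $D$ meromorphically to $\mathbb C$, with zeros and poles only where $z\in\{a,b,c,d,\infty\}$. They also give

$$D(u+1)=\frac{y_1(u)}{y_2(u)}D(u). \tag{3.3}$$

### 3.2. The model solution

Call a row $(V,C)$, analytic near $I_j$ and off $I_j$, *compatible* on $I_j$ if $V$ and $y_jC$ are bounded and have continuous boundary values with $V_\pm=(y_jC)_\mp$.

The determinant of two compatible rows is analytic across $I_j$. Indeed it has no jump, and it is $O(1/|y_j|)$ at the endpoints.

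Put $\xi_n=\delta+(2n-1)\omega$ and

$$\psi_n(u)=B(u)^n\frac{H(u+\xi_n)}{\theta(u-\omega)},\qquad
V_n^0=-\lambda_n\frac{\psi_n(-u)}{D(u)},\qquad C_n^0=\lambda_n\frac{D(u)\psi_n(u)}{y_1y_2}. \tag{3.4}$$

**Proposition 3.1:** The row $(V_n^0,C_n^0)$ is analytic in $\mathbb C\setminus E$ and compatible on both intervals. For a suitable constant $\lambda_n$,

$$V_n^0=z^n+\ell_n^0z^{n-1}+\cdots,\qquad C_n^0=h_n^0z^{-n-1}+\cdots,$$

and there are nonzero real constants $\gamma,\gamma_1,\gamma_2$ such that

$$\lambda_n=\frac{\gamma_1\gamma^n}{\theta(\xi_n-\omega)},\qquad h_n^0=\gamma_2\gamma^{2n}\frac{\theta(\xi_n+\omega)}{\theta(\xi_n-\omega)}. \tag{3.5}$$

Define $\alpha_n^0$ and $\beta_n^0>0$ from $\ell_n^0,h_n^0$ as in (2.1). Then $\alpha_n^0$ and $(\beta_n^0)^2$ are elliptic functions of $\xi_n$ without real poles, and

$$C_{n+1}^0=(z-\alpha_n^0)C_n^0-(\beta_n^0)^2C_{n-1}^0. \tag{3.6}$$

If $b-a=d-c$, then $(C_n^0)^2$ is even about $z_*=(b+c)/2$.

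**Proof:** The multiplier of $\psi_n$ for the period $i\tau$ is $e^{-2\pi i\delta}$, so $V_n^0$ and $C_n^0$ are single valued in $z$. Compatibility follows from (3.2) and $\psi_n(u+1)=-\psi_n(u)$.

Write $B\sim\gamma e^{2\pi i\omega}/z$ at $u=\omega+i\tau/2$. By (3.1), the leading coefficients of $V_n^0/\lambda_n$ and $C_n^0/\lambda_n$ are fixed nonzero multiples of $\gamma^{-n}\theta(\xi_n-\omega)$ and $\gamma^n\theta(\xi_n+\omega)$. They are real, because both functions are real in the gap. This proves (3.5). The next term of the expansion shows that $\ell_n^0$ is a fixed linear combination of $1$, $n$ and $(\theta'/\theta)(\xi_n-\omega)$. The assertion about $\alpha_n^0$ and $\beta_n^0$ follows.

Now set

$$N=\begin{pmatrix}V_n^0&C_n^0\\ V_{n-1}^0/h_{n-1}^0&C_{n-1}^0/h_{n-1}^0\end{pmatrix}.$$

Its determinant is entire and tends to 1, so it equals 1. The row $(V_{n+1}^0,C_{n+1}^0)N^{-1}$ is entire, and the expansions at infinity identify it as $(z-\alpha_n^0,-h_n^0)$. This gives (3.6).

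For equal lengths, the row $\big((-1)^nV_n^0(b+c-z),\,(-1)^{n+1}C_n^0(b+c-z)\big)$ is also compatible. Its difference from $(V_n^0,C_n^0)$, multiplied by $N^{-1}$, is entire and $O(1/z)$, hence zero. Q.E.D.

### 3.3. Comparison with the exact coefficients

Interleave the coefficients by writing $x_{2n}=\beta_n$ and $x_{2n+1}=\alpha_n$, and define $x_m^0$ in the same way. Set

$$\chi_{2n}=\frac{\beta_n^0}2\left[\frac{(C_{n-1}^0)^2}{h_{n-1}^0}-\frac{(C_n^0)^2}{h_n^0}\right],\qquad
\chi_{2n+1}=\frac{C_{n-1}^0C_n^0}{h_{n-1}^0}-\frac{C_n^0C_{n+1}^0}{h_n^0}.$$

The function $\chi_m$ has a zero of order exactly $m$ at infinity.

Let $L$ be the line $\operatorname{Re}z=z_*$, oriented upwards. Up to a constant, $g$ is $\int\log|z-x|$ taken against the equilibrium measure of $E$. Hence $g$ increases strictly with $|\operatorname{Im}z|$ on $L$, and $|B|^2\le\rho$ there.

**Proposition 3.2:** As $m\to\infty$,

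$$x_m=x_m^0+\frac1{2\pi i}\int_L(y_1-y_2)\chi_m\,dz+O(\rho^m). \tag{3.7}$$

**Proof:** Let $C_n(z)=\int P_n(x)w(x)(z-x)^{-1}dx=h_nz^{-n-1}+\cdots$. This function differs from $\frac12(1/y_1+1/y_2)P_n$ by a polynomial. Its jump on $I_j$ is thus $P_n/y_{j+}$, and $(P_n-y_jC_n,\,C_n)$ is compatible on $I_j$. Define

$$Z=\begin{pmatrix}P_n&C_n\\P_{n-1}/h_{n-1}&C_{n-1}/h_{n-1}\end{pmatrix}\begin{pmatrix}1&0\\-y_j&1\end{pmatrix}N^{-1},$$

with $j=1$ to the left of $L$ and $j=2$ to the right. The entries of $Z$ are determinants of compatible rows, so $Z$ is analytic off $L$. Its boundary values from the left $(+)$ and the right $(-)$ satisfy

$$Z_+=Z_-(I+W),\qquad W=(y_2-y_1)\begin{pmatrix}N_{12}\\N_{22}\end{pmatrix}\begin{pmatrix}N_{22}&-N_{12}\end{pmatrix}.$$

At infinity the term of $Z$ containing $y_j$ is $O(z^{1-2n})$. For $n\ge2$ we therefore have $Z=I+Z_1/z+O(z^{-2})$, where the first row of $Z_1$ is $(\ell_n-\ell_n^0,\ h_n-h_n^0)$. Cauchy's formula gives

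$$Z(z)=I+\frac1{2\pi i}\int_L\frac{Z_-(s)W(s)}{s-z}\,ds .$$

Conjugate all matrices by $\operatorname{diag}(\gamma^{-n},\gamma^n)$ and mark the results by a tilde. Since $y_2-y_1$ is bounded on $L$, (3.4) and (3.5) give

$$\widetilde W=O\big(|B|^{2n-2}(1+|z|)^{-2}\big)\quad\text{on }L. \tag{3.8}$$

So $\widetilde W$ is $O(\rho^n)$ in both the $L^2$ and the uniform norm. The Cauchy projection is bounded on $L^2(L)$, whence $\|\widetilde Z_--I\|_2=O(\rho^n)$ and

$$\widetilde Z_1=-\frac1{2\pi i}\int_L\widetilde W\,dz+O(\rho^{2n}).$$

The first row of this identity reads

$$\ell_n-\ell_n^0=\int_L(y_1-y_2)\frac{C_{n-1}^0C_n^0}{h_{n-1}^0}\frac{dz}{2\pi i}+O(\rho^{2n}),$$

$$\frac{h_n}{h_n^0}=1-\int_L(y_1-y_2)\frac{(C_n^0)^2}{h_n^0}\frac{dz}{2\pi i}+O(\rho^{2n}).$$

Both integrals are $O(\rho^n)$, and substitution in (2.1) gives (3.7). Q.E.D.

## 4. Algebraic independence of saddle point expansions

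### 4.1. Admissible functions

For $\varepsilon>0$ let

$$\Omega=\{t:|\operatorname{Im}t|<\varepsilon\}\cup\{t:|\operatorname{Re}\cos t|>1\}.$$

A function $A$ is *admissible* if, for some $\varepsilon$, the following conditions hold:

- $A$ is meromorphic in $\Omega$, with poles only in $\pi/2+\pi\mathbb Z$.
- On each component of $\{|\operatorname{Re}\cos t|>2\}$ we have $|A|\le Ce^{C|\cos t|}$, where $C$ may depend on the component.

Admissible functions form a vector space. It is invariant under $t\mapsto-t$ and under the operator

$$(TA)(t)=A(t+\pi)+A(t-\pi).$$

Let $\mathbb K$ be the field of formal Laurent series in $\nu^{-1/2}$, and let $\mu_l$ be the $l$-th moment of the standard Gaussian distribution. Put $v=2\sin(t/2)$, write $A\,dt=\sum_la_lv^l\,dv$ near $0$, and define

$$S[A]=\sum_{l\ge0}a_l\mu_l\nu^{-l/2}. \tag{4.1}$$

This is the expansion of $\sqrt{\nu/2\pi}\int_{-1}^{1}e^{\nu(\cos t-1)}A\,dt$ as $\nu\to+\infty$. It contains only integer powers of $\nu$ and depends only on the even part of $A$. We write $S^*[A]$ for the same series with $\nu$ replaced by $-\nu$. All these operations act on vectors componentwise.

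We use Borel summation in the following form. For $|\varphi|<\pi/2$, let $\mathcal B_\varphi$ consist of the functions of large positive $\nu$ of the form

$$\nu^{k/2}\int_0^{e^{i\varphi}\infty}e^{-\nu\zeta}f(\zeta)\,d\zeta,\qquad k\in\mathbb Z .$$

Here $f$ is analytic with at most exponential growth in a sector about the ray, and $\zeta^{1/2}f$ is a convergent power series in $\zeta^{1/2}$ near $0$. Such functions $f$ are closed under convolution, so $\mathcal B_\varphi$ is an algebra containing $\nu^{\pm1/2}$. By Watson's lemma each element has an asymptotic expansion in $\mathbb K$, and this expansion determines $f$ near $0$. Consequently *an element of $\mathcal B_\varphi$ with zero expansion is zero*.

**Lemma 4.1:** Let $A$ be even and admissible, and let $\eta>0$ be small. There are functions $S_\pm\in\mathcal B_{\pm\eta}$ with expansion $S[A]$, and a function $M[A]\in\mathcal B_\eta\cap\mathcal B_{-\eta}$ with expansion $S^*[A]$, such that

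$$S_+=S_-+e^{-\nu}Q+ie^{-2\nu}M[TA],\qquad Q\in\mathbb C[\nu^{1/2}]. \tag{4.2}$$

**Proof:** Define

$$M[A]=\sqrt{\frac{2\nu}\pi}\int_0^\infty e^{-\nu(\cosh s-1)}A(is)\,ds,\qquad
S_\pm=\sqrt{\frac{2\nu}\pi}\int_{\Gamma_\pm}e^{\nu(\cos t-1)}A(t)\,dt .$$

The path $\Gamma_+$ runs from $0$ to $\pi$, passing just above $\pi/2$, and then to $\pi+i\infty$. The path $\Gamma_-$ is its complex conjugate. Laplace's method gives the stated expansions.

In $M[A]$ substitute $\zeta=\cosh s-1$. The integrand is analytic for $\operatorname{Re}\zeta>0$ and has exponential growth, so the ray may be rotated by $\pm\eta$.

In $S_\pm$ substitute $\zeta=1-\cos t$. The sector $0<\pm\arg\zeta<2\eta$ corresponds to nonreal points of $\Omega$. Indeed $|\operatorname{Im}t|<\varepsilon$ when $\operatorname{Re}\zeta\le2$, and $\operatorname{Re}\cos t<-1$ otherwise. Thus $\Gamma_\pm$ may be deformed to the ray $\arg\zeta=\pm\eta$.

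Finally, $\Gamma_+-\Gamma_-$ consists of a loop around $\pi/2$ and the line $\operatorname{Re}t=\pi$. The loop gives $e^{-\nu}Q$. The line gives the last term of (4.2), because $A(\pi+t)+A(\pi-t)=(TA)(t)$ for even $A$. Q.E.D.

### 4.2. Propagation of algebraic relations

**Lemma 4.2:** Let $\mathbf A$ be a vector of admissible functions, and let $F$ be a polynomial over $\mathbb C[\nu]$ with $F(S[\mathbf A])=0$. Then $F(S[q(T^2)\mathbf A])=0$ for every complex polynomial $q$ with $q(0)=1$.

**Proof:** Since $T$ commutes with $t\mapsto -t$, we may assume that $\mathbf A$ is even.

We first prove a rule. Let $\mathbf A_1,\mathbf A_2$ be even admissible vectors, and let $G$ be a polynomial over $\mathbb C[\nu^{1/2}]$ with $G(S[\mathbf A_1],S^*[\mathbf A_2])=0$. Let $\mathbf Q$ be given by Lemma 4.1 for $\mathbf A_1$. Then

$$G\big(S[\mathbf A_1]+\kappa\mathbf Q+i\kappa^2S^*[T\mathbf A_1],\ S^*[\mathbf A_2]\big)=0\quad\text{for all }\kappa\in\mathbb C. \tag{4.3}$$

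To see this, note that $G(\mathbf S_+,M[\mathbf A_2])$ belongs to $\mathcal B_\eta$ and has zero expansion, so it vanishes. Substituting (4.2) gives a finite identity $\sum_ke^{-k\nu}G_k(\nu)=0$ with $G_k\in\mathcal B_{-\eta}$. The first nonzero $G_k$ would be exponentially small and would have zero expansion, which is impossible. So all the $G_k$ vanish. Their expansions are the coefficients of $\kappa^k$ in (4.3), which proves the rule.

Applied to $F$, the rule gives

$$F\big(S[\mathbf A]+\kappa\mathbf Q+i\kappa^2S^*[T\mathbf A]\big)=0 .$$

Fix $\kappa$. The automorphism $\nu^{1/2}\mapsto i\nu^{1/2}$ of $\mathbb K$ exchanges $S$ and $S^*$. Apply it, use the rule with $\mathbf A_1=T\mathbf A$, $\mathbf A_2=\mathbf A$ and a new parameter $\kappa'$, and then undo the automorphism. For a vector $\mathbf Q'$ over $\mathbb C[\nu^{1/2}]$, independent of $\kappa$ and $\kappa'$, we obtain

$$F\big(S[\mathbf A]+\kappa\mathbf Q+i\kappa^2S^*[T\mathbf A]+\kappa^2\kappa'\mathbf Q'-(\kappa\kappa')^2S[T^2\mathbf A]\big)=0 .$$

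Put $\kappa'=\lambda/\kappa$. The left side becomes a polynomial in $\kappa$ over $\mathbb K$ that vanishes for all $\kappa\ne0$. At $\kappa=0$ this gives $F(S[(1-\lambda^2T^2)\mathbf A])=0$ for every $\lambda\in\mathbb C$. Factoring $q$ and repeating the argument completes the proof. Q.E.D.

**Theorem 4.3:** Let $A_1,\dots,A_r$ be linearly independent admissible functions with $T^2A_j=\sigma A_j$, where $\sigma$ is meromorphic, $2\pi$-periodic and analytic at $0$. Assume one of the following:

1. $\sigma'(0)\ne0$.
2. $\sigma$ and all the $A_j$ are even, and $\sigma''(0)\ne0$.

Then $S[A_1],\dots,S[A_r]$ are algebraically independent over $\mathbb C(\nu)$.

**Proof:** Suppose $F(S[\mathbf A])=0$ with coefficients in $\mathbb C[\nu]$. The operator $T^2$ involves only shifts by multiples of $2\pi$, so $q(T^2)\mathbf A=q(\sigma)\mathbf A$. By Lemma 4.2, $F$ vanishes at $S[\mathbf A]$ plus any complex linear combination of the vectors

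$$\mathbf w_k=S[(\sigma-\sigma(0))^k\sigma\mathbf A],\qquad k\ge0 .$$

It suffices to show that these vectors span $\mathbb K^r$ over $\mathbb K$. For then, in affine coordinates given by $r$ of them, $F$ is a polynomial over $\mathbb K$ that vanishes on $\mathbb C^r$, and so $F=0$.

After a constant linear change of the $A_j$, we may write $\sigma A_j\,dt=(v^{m_j}+\cdots)\,dv$ with distinct $m_j$. Also $\sigma-\sigma(0)=\sigma_1v^p+\cdots$ with $\sigma_1\ne0$. In case 1 we have $p=1$. In case 2 we have $p=2$, and all the $m_j$ are even. By (4.1),

$$(\mathbf w_k)_j=\sigma_1^k\,\nu^{-(pk+m_j)/2}\big(\mu_{pk+m_j}+O(\nu^{-1/2})\big).$$

Suppose $\sum_jf_j(\mathbf w_k)_j=0$ for all $k$, with $f_j\in\mathbb K$ not all zero. Multiplying by a power of $\nu^{1/2}$, we arrange that $f_j\nu^{-m_j/2}=f_j^0+O(\nu^{-1/2})$, with complex $f_j^0$ not all zero. The leading terms give $\sum_jf_j^0\mu_{pk+m_j}=0$ for every $k$.

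The nonzero polynomial $\sum_jf_j^0v^{m_j}$ is thus orthogonal to every $v^{pk}$ for the Gaussian weight. In both cases it lies in the span of these monomials, which is a contradiction. Q.E.D.

## 5. Application to the generalized Chebyshev polynomials

### 5.1. The amplitudes

By (3.4) and (3.5), for fixed $j\ge0$ we can write

$$\chi_{2n+j}=B^{2n}D^2\phi_j(u,\xi_n).$$

The function $\phi_j(u,\xi)$ is analytic in the real variable $\xi$. It is meromorphic in $u$, with poles only where $z\in\{a,b,c,d,\infty\}$. It has period 1 in each variable, because the factors $H$ occur in pairs.

On the real axis $-\log B$ oscillates between $g_*$ and $-g_*$, with nondegenerate extrema and no other critical points. Hence

$$B(u(t))=e^{-g_*\cos t},\qquad u(0)=u_*,$$

defines an increasing real analytic diffeomorphism with $u(t+2\pi)=u(t)+1$. Set

$$A_j(t,\xi)=(y_1-y_2)\,D^2\,\phi_j(u,\xi)\,\frac{dz}{dt}.$$

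Apply the saddle point method at $z_*$ to (3.7). The rest of $L$ is controlled by a bound of the form (3.8). With $\nu=2g_*n$ we get

$$x_{2n+j}-x_{2n+j}^0\sim\frac{\rho^n}{\sqrt{2\pi\nu}}\,S^*[A_j(\cdot,\xi_n)]. \tag{5.1}$$

The coefficients of this series are analytic and periodic in $\xi_n$, and the remainder estimates are uniform in $\xi_n$.

Call a finite set $\mathcal J$ of nonnegative integers *allowed* if $b-a\ne d-c$, or if all its elements are even.

**Lemma 5.1:** If $\mathcal J$ is allowed and $n\ge2$, the series $S^*[A_j(\cdot,\xi_n)]$, $j\in\mathcal J$, are algebraically independent over $\mathbb C(\nu)$.

**Proof:** We check the hypotheses of Theorem 4.3. Replacing $\nu$ by $-\nu$ then gives the result.

*Admissibility.* By periodicity $u(t)$ is analytic in a strip $|\operatorname{Im}t|<\varepsilon$. For small $\varepsilon$, a pole of $A_j$ in this strip requires $u\in\frac12\mathbb Z$, and hence $\cos t=0$.

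The functions $|B|$ and $|B'|$ are doubly periodic, and the critical values of $B$ have modulus $e^{\pm g_*}$. So $|B'|$ is bounded below on $\{|B|\le r\}$ for each $r<e^{-g_*}$. Every local inverse of $B$ over the disc of radius $e^{-g_*}$ therefore extends analytically to the whole disc. The same is true of $1/B$.

Each component of $\{\pm\operatorname{Re}\cos t>1\}$ meets the strip in a connected set. Hence $u$ continues to it as an analytic function of $e^{\mp g_*\cos t}$ in that disc. The values $z=a,b,c,d$ do not occur there, since they require $|B|=1$. Thus $A_j/\sin t$ is a meromorphic function of $e^{\mp g_*\cos t}$ in the disc, whose only possible pole is the centre. This gives both analyticity and the growth bound.

*Linear independence.* The functions $\chi_{2n+j}$ vanish to different orders at infinity.

*The multiplier.* By (3.3) and $y_k(u+1)=-y_k(u)$,

$$A_j(t+2\pi)=-\frac{R_1}{R_2}A_j(t).$$

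Since $R_1/R_2$ is $2\pi$-periodic in $t$, we get $T^2A_j=\sigma A_j$ with

$$\sigma=2-\frac{R_1}{R_2}-\frac{R_2}{R_1}.$$

The ratio $R_1/R_2$ is positive and has positive derivative in the gap. So $\sigma'(0)=0$ exactly when $R_1(z_*)=R_2(z_*)$, and in that event $\sigma''(0)\ne0$. As $R_1-R_2$ is linear, (2.2) shows that this event is equivalent to

$$\int_b^c\Big(\sqrt{R_1/R_2}-\sqrt{R_2/R_1}\Big)dx=0 .$$

For fixed $b,c,d$ the integral increases strictly with $b-a$. It vanishes by symmetry when $b-a=d-c$. Unequal lengths therefore give case 1.

For equal lengths, $z-z_*$ is odd in $t$, while $\sigma$, $B$ and $y_1-y_2$ are even about $z_*$. By Proposition 3.1 so is $\chi_{2n+j}$ for even $j$. This gives case 2. Q.E.D.

### 5.2. Absence of algebraic recurrences

**Theorem 5.2:** Let $a<b<c<d$. Suppose that $\tilde\beta_n-\beta_n$ is negligible, as it is when $\tilde\beta_n=\beta_n$. Then for every $r$ and every nonzero complex polynomial $F$,

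$$F(n,\tilde\beta_n,\dots,\tilde\beta_{n+r})\ne0$$

for all $n$ outside a set of density zero. If in addition $b-a\ne d-c$ and $\tilde\alpha_n-\alpha_n$ is negligible, the same holds for every nonzero polynomial in

$$n,\ \tilde\alpha_n,\dots,\tilde\alpha_{n+r},\ \tilde\beta_n,\dots,\tilde\beta_{n+r}.$$

**Proof:** In both cases the arguments other than $n$ form a vector $\tilde{\mathbf x}_n=(\tilde x_{2n+j})_{j\in\mathcal J}$ with $\mathcal J$ allowed. A negligible perturbation does not change the expansion (5.1). Hence

$$\tilde{\mathbf x}_n=\mathbf x^0(\xi_n)+\epsilon_n\mathbf v_n,\qquad \epsilon_n=\frac{\rho^n}{\sqrt{2\pi\nu}},\qquad \mathbf v_n\sim S^*[\mathbf A(\cdot,\xi_n)],$$

where $\mathbf x^0$ is analytic and has period 1.

If $2\omega$ is irrational, let $\Xi=\mathbb R/\mathbb Z$, in which the $\xi_n$ are equidistributed. If $2\omega$ is rational, treat each residue class of $n$ modulo its denominator separately. On such a class $\xi_n$ is constant modulo 1, and we let $\Xi$ consist of that point.

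Expand

$$F(n,\mathbf x^0(\xi)+X)=\sum_kF_k(n,\xi,X),$$

with $F_k$ homogeneous of degree $k$ in $X$. Take the least $k$ for which $F_k$ is not identically zero for $\xi\in\Xi$. By continuity, $F_k(\cdot,\xi,\cdot)$ is a nonzero polynomial for some $\xi=\xi_{n_0}$ in $\Xi$ with $n_0\ge2$. By Lemma 5.1 the formal Laurent series

$$F_k\big(\nu/2g_*,\ \xi,\ S^*[\mathbf A(\cdot,\xi)]\big)=\sum_lf_l(\xi)\nu^{-l}$$

is nonzero at that point. Take the least $l$ for which $f_l$ does not vanish identically on $\Xi$. The terms of degree greater than $k$ contain an extra exponentially small factor, so

$$F(n,\tilde{\mathbf x}_n)=\epsilon_n^k\nu^{-l}\big(f_l(\xi_n)+O(1/n)\big).$$

If $\Xi$ is a point, this is nonzero for all large $n$ in the class. Otherwise the analytic function $f_l$ has finitely many zeros on the circle. For large $n$, the expression can vanish only when $\xi_n$ lies in an arbitrarily small neighbourhood of these zeros. Equidistribution completes the proof. Q.E.D.

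The restriction on the lengths is necessary in the second assertion, since equal lengths give $\alpha_n=(b+c)/2$.

### 5.3. The best accuracy of bounded schemes

**Theorem 5.3:** Let $a<b<c<d$.

1. For every bounded scheme with output $\tilde\beta_n$ there is a $K$ such that $|\tilde\beta_n-\beta_n|\ge\rho^nn^{-K}$ for infinitely many $n$.
2. For every $K$ there is a bounded scheme with $|\tilde\alpha_n-\alpha_n|+|\tilde\beta_n-\beta_n|=O(\rho^nn^{-K})$.

**Proof:** 1) Otherwise the error is negligible, and Lemma 2.1 contradicts Theorem 5.2.

2) We may take $K$ to be a positive integer. We show that $x^0_{2n+j}$, plus the first $K$ terms of (5.1), is the output of a bounded scheme for $j=0,1$. Let $\wp$ be the Weierstrass function with periods $1,i\tau$. The state consists of the following real numbers:

- $n$ and $h_{n-1}^0$;
- the pair $(\wp,\wp')(\xi_n+i\tau/2)$;
- the Taylor coefficients of $C_{n-1}^0$ and $C_n^0$ at $z_*$, up to order $2K$.

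The pair is updated by the addition theorem with the fixed increment $2\omega$. The numbers $\alpha_n^0$ and $(\beta_n^0)^2$ are rational functions of the pair; the finitely many removable singularities of these expressions can be handled by tests. The remaining entries are updated by $h_n^0=(\beta_n^0)^2h_{n-1}^0$ and (3.6).

The first $K$ coefficients of $\rho^nS^*[A_j]$ are fixed linear combinations of the Taylor coefficients at $z_*$, up to order $2K$, of

$$(y_1-y_2)\,\chi_{2n+j}\,(\rho/B^2)^n .$$

Since $B^2=\rho$ at $z_*$, the Taylor coefficients of the last factor are polynomials in $n$. The truncated expansion is therefore a semialgebraic function of the state. By (5.1) its error is $O(\rho^nn^{-K-1/2})$. Q.E.D.

## 6. Application to the Generalized Chebyshev Iteration

Now let $b<0<c$. Algorithms 2 and 3 of [11] use the recurrence coefficients $\alpha_n',\beta_n'$ of the polynomials $q_n$ orthonormal for $x^2w$. The lower bound carries over to them.

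**Theorem 6.1:** For every bounded scheme with output $(\tilde\alpha_n',\tilde\beta_n')$ there is a $K$ such that

$$|\tilde\alpha_n'-\alpha_n'|+|\tilde\beta_n'-\beta_n'|\ge\rho^nn^{-K}$$

for infinitely many $n$. In particular no bounded scheme generates these coefficients exactly.

**Proof:** Let $J$ and $J'$ be the Jacobi matrices of $w$ and $x^2w$. Both are invertible. Put $U_{ij}=\int q_ip_jx^2w$. This matrix vanishes unless $i\le j\le i+2$, and $U_{ii},U_{i,i+2}>0$. Parseval's identity gives $UU^T=J'^2$ and $U^TU=J^2$, so $U$ is bounded and invertible. Also $UJ=J'U$, whose entry $(n,n-1)$ is

$$\beta_n=\beta_n'\,U_{n-1,n-1}/U_{nn}. \tag{6.1}$$

The $U_{nn}$ are bounded above and away from zero. By Section 3 so are the $\beta_n$, and hence so are the $\beta_n'$.

Suppose that the error of the scheme is negligible. After replacing finitely many outputs by the exact values, the outputs define an invertible Jacobi matrix $\tilde J'$ with positive off-diagonal entries. Let $\tilde\mu'$ be its spectral measure. Define $\tilde U$ and $\tilde\beta_n$ as above for the measure $x^{-2}\tilde\mu'$.

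The entries $(n-2,n)$, $(n-1,n)$ and $(n,n)$ of $\tilde U\tilde U^T=\tilde J'^2$ determine successively $\tilde U_{nn}$, $\tilde U_{n,n+1}$ and $\tilde U_{n,n+2}$ from the two preceding rows. By (6.1), $\tilde\beta_n$ is therefore the output of a bounded scheme for large $n$.

Let the subscript $[n]$ denote restriction to indices at least $n$. Since $U$ is upper triangular,

$$\big((J'^2)_{[n]}\big)^{-1}=\big(U_{[n]}^{-1}\big)^TU_{[n]}^{-1}.$$

Thus row $n$ of $U$ is obtained by inverting $(J'^2)_{[n]}$, taking the Cholesky factor of the leading $3\times3$ block, and inverting that factor. The same holds for $\tilde U$. The operators involved are uniformly bounded and uniformly positive definite, so these operations are Lipschitz, uniformly in $n$.

Row $n$ of $\tilde U-U$ is consequently $O(\|(\tilde J'^2-J'^2)_{[n]}\|)$, which is negligible. By (6.1), $\tilde\beta_n-\beta_n$ is negligible. This contradicts Theorem 5.3. Q.E.D.

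## 7. Conclusion

For the sum of two Chebyshev weights, exact algebraic generation of the coefficients is incompatible with having both bounded storage and bounded work per step. The cheap substitute envisaged in [11] does exist: it is the sequence $\alpha_n^0,\beta_n^0$, which is periodic when $2\omega$, the equilibrium mass of $[c,d]$, is rational. Its error is $O(\rho^nn^{-1/2})$. A larger bounded scheme can gain any fixed power of $n$ over this, and no bounded scheme gains every power.

The obstruction is the nonconstant multiplier $R_1/R_2$, which arises because the weights on the two intervals are not analytic continuations of one another. We have not treated general Jacobi exponents or more than two intervals, and we have not proved that the bound of Theorem 6.1 is attained.

## REFERENCES

[1] N.I. Akhiezer. *Elements of the Theory of Elliptic Functions.* American Mathematical Society, 1990.

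[2] C. Ballew, T. Trogdon. A Riemann–Hilbert approach to computing the inverse spectral map for measures supported on disjoint intervals. arXiv:2302.12930.

[3] C. Ballew, T. Trogdon. The Akhiezer iteration. arXiv:2312.02384.

[4] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[5] P. Deift, T. Kriecherbauer, K.T.-R. McLaughlin, S. Venakides, X. Zhou. Uniform asymptotics for polynomials orthogonal with respect to varying exponential weights and applications to universality questions in random matrix theory. *Comm. Pure Appl. Math.* 52:1335–1425, 1999.

[6] J. Écalle. *Les fonctions résurgentes*, vol. I. Publications Mathématiques d'Orsay, 1981.

[7] P. Flajolet, S. Gerhold, B. Salvy. On the non-holonomic character of logarithms, powers, and the nth prime function. *Electron. J. Combin.* 11(2):A2, 2005.

[8] A.S. Fokas, A.R. Its, A.V. Kitaev. The isomonodromy approach to matrix models in 2D quantum gravity. *Comm. Math. Phys.* 147:395–430, 1992.

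[9] A.P. Magnus. Riccati acceleration of Jacobi continued fractions and Laguerre–Hahn orthogonal polynomials. In *Lecture Notes in Mathematics* 1071, Springer, 1984, pp. 213–230.

[10] J.-P. Ramis. Phénomène de Stokes et filtration Gevrey sur le groupe de Picard–Vessiot. *C. R. Acad. Sci. Paris* 301:165–167, 1985.

[11] Y. Saad. Iterative solution of indefinite symmetric systems by methods using orthogonal polynomials over two disjoint intervals. Technical Report 212, Yale University, 1981. Journal version in *SIAM J. Numer. Anal.* 20:784–811, 1983.

[12] W. Van Assche. Discrete Painlevé equations for recurrence coefficients of orthogonal polynomials. arXiv:math/0512358.

[13] H. Widom. Extremal polynomials associated with a system of curves in the complex plane. *Adv. Math.* 3:127–232, 1969.
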